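\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\fat}{\mathrm{fat}}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.}\ }{\hfill$\square$\par}
\allowdisplaybreaks

\title{\LARGE\bf A sharp finite-sample generalization bound\\ for contracting nonlinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probably Approximately Correct (PAC) bounds for nonlinear continuous-time systems usually restrict the weights of the model or the bandwidth of its inputs. We show that contraction makes both restrictions unnecessary. We prove a PAC bound for the class of all control-affine systems that contract in the Euclidean norm and have bounded input and output gains. It does not depend on the time horizon, the state dimension, the Lipschitz constant of the vector fields or the regularity of the inputs. For order $n$ and accuracy $\eps$, the logarithm of the worst-case sample complexity equals, up to universal constant factors, the Gaussian channel capacity $\frac n2\log(1+c^2/(n\eps^2))$, where $c$ is an explicit gain. For contraction in the $\ell_q$ norm, an order-independent bound exists exactly when $1<q<\infty$, and we find its optimal rate.
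\end{abstract}

\section{Introduction}

A system is \emph{contracting} if any two of its trajectories with the same input approach each other exponentially fast \cite{LS}. This is the nonlinear counterpart of quadratic stability.

R\'acz, Gonzalez, Petreczky, Bencz\'ur and Dar\'oczy \cite{Racz} showed that a stability condition gives a PAC bound for continuous-time linear parameter-varying (LPV) systems that does not grow with the horizon $T$. Their bound allows any state dimension and arbitrarily fast signals. They conjectured that such bounds need some form of stability, and they proposed an extension to more general models. We ask how much stability gives by itself. Can a contracting system be learned when nothing else is known about its drift, and from how many samples?

\textbf{Contribution.}
We consider all systems $\dot x=f(t,x)+g(t,x)v$ with output $h(x(T))$ that contract at rate $\gamma$, with $g$ bounded and $h$ Lipschitz. These data and the size of the inputs define one constant $c$, which is bounded in $T$ if $\gamma>0$.

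\textbf{(1)} The generalization gap of this whole class, with unrestricted order, is $O(c/\sqrt{\log N})$ as the number $N$ of samples grows. No learning algorithm has a better rate.

\textbf{(2)} For order $n$, the logarithm of the number of samples needed for accuracy $\eps$ is of the order of
\begin{equation}\label{eq:cap}
\Capa_n(\eps)=\frac n2\log\Big(1+\frac{c^2}{n\eps^2}\Big),
\end{equation}
simultaneously for all $n$ and all small $\eps$. This is Shannon's capacity of $n$ Gaussian channels with total power $c^2$ and noise variance $\eps^2$. We put $\Capa_\infty(\eps)=c^2/(2\eps^2)$.

\textbf{(3)} The norm in which the systems contract matters. We determine the order-independent rate for every $\ell_q$ norm. It tends to zero if and only if $1<q<\infty$.

\textbf{Motivation: system identification.}
Physical considerations often show that a plant is contracting, while its order and its fastest time scale are unknown. Discretizations of monotone partial differential equations are an example, since both quantities diverge as the mesh is refined. Our results say what this prior knowledge is worth.

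\textbf{Motivation: machine learning.}
Recurrent networks and neural controlled differential equations are often built to be contracting. Our bounds apply to such models whatever the width, depth and weights of the network that defines the drift.

\textbf{Related work.}
The closest work is \cite{Racz}. It writes the output of an LPV system as a scalar product in a Hilbert space and obtains the rate $N^{-1/2}$ under a bound on a weighted $H_2$ norm. The bounds for continuous-time nonlinear models in \cite{Fermanian,HRS,HR} depend on weight norms or on derivatives of the vector fields, and grow with the horizon. The inputs are equicontinuous in \cite{HRS} and band-limited in \cite{Kuusela}. The length-independent bounds of \cite{RaczSSM,Honarpisheh} concern discrete-time architectures with norm constraints.

For nonparametric classes, the classical tool is fading memory. The approximation theorem of Boyd and Chua \cite{BoydChua} needs slew-limited inputs, and the entropy estimates of \cite{Pan} are in discrete time. Both use compactness of the input set in a fading memory norm, which fails here.

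Several ingredients of our proofs are known. The effect of noise on contracting systems was estimated in \cite{Pham}. Gaussian shifts are a classical way to bound the entropy of linear images of balls \cite{KuelbsLi}. Approximating noisy dynamics by finite automata goes back to \cite{Kushner,Maass}, and we simulate a channel by rejection sampling as in \cite{Harsha}.

\textbf{Significance and novelty.}
To our knowledge, no PAC bound was known for the class of all contracting systems, even at a fixed order and horizon. The main idea is to perturb the \emph{input} by white noise. A contracting system hardly reacts to this noise, but the noise leaves only a bounded amount of information about the input. This gives an approximate version of the Hilbert space representation of \cite{Racz} for every contracting system, without linearity or analyticity. On the LPV class of \cite{Racz}, their rate is faster than ours. Our lower bound shows that it cannot extend to the nonlinear class.

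\textbf{Structure of the paper.}
Sections \ref{sec:sys} and \ref{sec:learn} define the systems and the learning problem. Section \ref{sec:ass} gives the assumptions and two lemmas on noise. Section \ref{sec:main} states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, and the appendices contain the remaining proofs.

\section{Control-affine systems}\label{sec:sys}

We consider systems of the form
\begin{equation}\label{eq:sys}
\Sigma\ \begin{cases}
\dot x(t)=f(t,x(t))+g(t,x(t))v(t),\quad x(0)=x_0,\\
y_\Sigma(v)=h(x(T)),
\end{cases}
\end{equation}
with state $x(t)\in\R^n$, input $v(t)\in\mathbb V\subseteq\R^m$ and scalar output. We call $n$ the \emph{order} of $\Sigma$.

The input belongs to a fixed set $\cV$ of measurable signals on $[0,T]$. We assume that inputs can be switched off: if $v\in\cV$ and $E\subseteq[0,T]$ is measurable, then $v\mathbf 1_E\in\cV$. We write $x^v$ for the trajectory with input $v$, and $\mathcal R_t=\{x^v(t):v\in\cV\}$ for the reachable set.

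Each system comes with a compact convex set $X\subset\R^n$ with nonempty interior that contains all $\mathcal R_t$. On $[0,T]\times X$, the maps $f$ and $g$ are Borel, bounded, and Lipschitz in $x$ uniformly in $t$. These conditions only ensure that the equations are well posed. \emph{The set $X$, the size of $f$ and the Lipschitz constants of $f$ and $g$ are arbitrary and enter none of our bounds.}

\section{Learning problem and generalization}\label{sec:learn}

We use the learning problem of \cite{Racz}. A dataset $S=\{(v_i,y_i)\}_{i=1}^N$ is drawn i.i.d.\ from an unknown distribution $\mathcal D$ on $\cV\times\R$. For a loss $\ell:\R^2\to[0,\infty)$, the true and empirical risks are
\begin{align*}
\cL(\Sigma)&=\E_{(v,y)\sim\mathcal D}\,\ell(y_\Sigma(v),y),\\
\cL_N^S(\Sigma)&=\frac1N\sum_{i=1}^N\ell(y_\Sigma(v_i),y_i).
\end{align*}
The \emph{generalization gap} of a class $\cE$ is $\sup_{\Sigma\in\cE}(\cL(\Sigma)-\cL_N^S(\Sigma))$. As usual, outputs and suprema of this kind are assumed measurable.

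A \emph{learning algorithm} maps $S$, possibly at random, to a function $\cV\to\R$. This function need not come from a system, and its true risk is defined in the same way.

\section{Technical preliminaries and assumptions}\label{sec:ass}

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. The letter $C$ denotes a universal constant that may change from line to line. For a fixed $\gamma\in\R$, let
\[
\rho(t)=e^{-\gamma(T-t)},\qquad \tau=\int_0^T\rho(t)\,dt .
\]
If $\gamma>0$, then $\rho\le1$ and $\tau\le1/\gamma$. We allow $\gamma\le0$ in order to measure the cost of losing stability.

\begin{assumption}\label{ass}
\textbf{Contraction.} For all $t\in[0,T]$, $a\in\mathbb V$ and $x,x'\in X$, the field $F=f(t,\cdot)+g(t,\cdot)a$ satisfies
\begin{equation}\label{eq:contr}
\langle F(x)-F(x'),x-x'\rangle\le-\gamma|x-x'|^2 .
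\end{equation}
\textbf{Bounded gains.} On $X$, we have $\|g\|_F\le G$ and $h$ is $K_h$-Lipschitz.\\
\textbf{Bounded signals.} Every $v\in\cV$ satisfies $\int_0^T\rho|v|^2dt\le L_v^2$. Labels and outputs $y_\Sigma(v)$ lie in $[-c_y,c_y]$.\\
\textbf{Lipschitz loss.} The loss is $K_\ell$-Lipschitz in its first argument, and $\ell(y,y)=0$.
\end{assumption}

Let $\cE_n$ be the class of \emph{all} systems of order at most $n$ that satisfy Assumption \ref{ass}, and let $\cE_\infty=\bigcup_n\cE_n$. The constant in \eqref{eq:cap} is
\begin{equation}\label{eq:c}
c=K_h\,G\,L_v\sqrt\tau .
\end{equation}

\textbf{Discussion on the assumptions.}
For $\gamma>0$, the input condition covers both signals of bounded energy and signals of bounded amplitude, with $c$ bounded independently of $T$. Contraction in a norm $\sqrt{x^\top Px}$ reduces to \eqref{eq:contr} by a change of coordinates, with the gains measured in that norm.

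One example is the network
\[
\dot x=(\Omega-\gamma I)x-W^\top\tanh(Wx+b)+Bv ,
\]
where $\Omega$ is any skew-symmetric matrix, $W$ and $b$ are arbitrary, and $G=\|B\|_F$. Another is a quadratically stable LPV system $\dot x=A(p)x+B(p)u$ with affine dependence on a bounded $p$ and with $u$ of bounded energy. There $v=(p,u,p\otimes u)$ and $X$ is a ball.

In all proofs we rescale the state so that $K_h=1$, and we clip $h$ to $[-c_y,c_y]$. Neither step changes $c$ or the outputs. The next two lemmas use this normalization. From \eqref{eq:contr} we have
\begin{equation}\label{eq:iss}
|y_\Sigma(v)-y_\Sigma(v')|\le G\int_0^T\rho\,|v-v'|\,dt .
\end{equation}

\textbf{White noise on the input.}
Fix $\eta>0$ and put $\sigma_t=\eta/(G\sqrt{\tau\rho(t)})$. Let $J=[t,t']\subseteq[0,T]$, and let $W$ be an $m$-dimensional Brownian motion on $J$, with law $P_0$. For $\zeta\in X$, consider the equation reflected at the boundary of $X$,
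\begin{equation}\label{eq:sde}
dz=f(r,z)\,dr+\sigma_r\,g(r,z)\,dW+d\Gamma,\qquad z(t)=\zeta .
\end{equation}
By Tanaka's theorem for Lipschitz coefficients on convex sets \cite{Tanaka}, it has a unique strong solution in $X$. The process $\Gamma$ has bounded variation and points inward, so $\langle z-x,d\Gamma\rangle\le0$ for every continuous path $x$ in $X$. Thus $z(t')$ is a measurable function of $W$, and this function does not involve any input.

An input $v$ enters only through a change of measure. Let $P_v$ be the law of Brownian motion on $J$ with drift $v/\sigma$, and let $\Lambda_{v,J}=dP_v/dP_0$. The Cameron--Martin formula gives
\begin{equation}\label{eq:cm}
\E_0[\Lambda_{v,J}\Lambda_{v',J}]=\exp\Big(\frac{G^2\tau}{\eta^2}\int_J\rho\,\langle v,v'\rangle\,dr\Big).
\end{equation}
We call $I_v(J)=\log\E_0\Lambda_{v,J}^2$ the \emph{information} of $v$ on $J$. It is additive in $J$, and $I_v([0,T])\le c^2/\eta^2$.

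\begin{lemma}\label{lem:noise}
For $\Sigma\in\cE_\infty$ and $v\in\cV$, the solution of \eqref{eq:sde} satisfies
\begin{multline*}
\rho(t')^2\,\E_v|z(t')-x^v(t')|^2\\
\le\rho(t)^2|\zeta-x^v(t)|^2+\frac{\eta^2}{\tau}\int_J\rho\,dr .
\end{multline*}
\end{lemma}

\begin{lemma}\label{lem:entropy}
For $\Sigma\in\cE_\infty$, $t\in[0,T]$ and $r>0$, the set $\rho(t)\mathcal R_t$ can be covered by at most $2\exp(16c^2/r^2)$ balls of radius $r$.
\end{lemma}

Both proofs are in Appendix A. Lemma \ref{lem:entropy} does not involve the order. It is a quantitative, nonlinear relative of the compactness of reachable sets in \cite{BMS}.

\section{Main result}\label{sec:main}

Let $N_n(\eps,\delta)$ be the least $N_0$ such that, for all $N\ge N_0$ and all $\mathcal D$, the generalization gap of $\cE_n$ is at most $K_\ell\eps$ with probability at least $1-\delta$.

\begin{theorem}[Main result]\label{thm:main}
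Let Assumption \ref{ass} hold, and let $\delta\in(0,1)$.

(a) For $N\ge2$, with probability at least $1-\delta$, every $\Sigma\in\cE_\infty$ satisfies
\begin{multline*}
\cL(\Sigma)-\cL_N^S(\Sigma)\\
\le K_\ell\Bigg(c\sqrt{\frac8{\log N}}+\frac{2c_y}{N^{1/4}}+c_y\sqrt{\frac{2\log(1/\delta)}N}\Bigg).
\end{multline*}

(b) Let $1\le n\le\infty$, $\eps>0$ and $\kappa=2+c_y/\eps$. Then
\[
N_n(\eps,\delta)\le C\kappa^2\big(D\log^2\kappa+\log(1/\delta)\big)
\]
with $D=\exp(C\,\Capa_n(\eps))$. If $n\eps^2\le c^2$, one may take $D=(Cc^2/(n\eps^2))^{n+7}$.
\end{theorem}

The lower bounds already hold in the \emph{scalar setting}: $\cV$ consists of all measurable signals with values in $\mathbb V=[-1,1]$, $L_v^2=\tau$, and $\ell(y,y')=|y-y'|$. In this setting $c=K_hG\tau$.

\begin{theorem}[Lower bound]\label{thm:lower}
In the scalar setting, let $\gamma\in\R$, $T>0$, $0<\eps\le c_y/4$ and $1\le n<\infty$. Suppose that
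\[
N\le\frac14\Big(\frac{c^2}{256\,n\eps^2}\Big)^{n/2}.
\]
Then for every learning algorithm there is a distribution, labelled without noise by a time-invariant $\Sigma\in\cE_n$, on which the algorithm has true risk above $\eps$ with probability at least $2/7$.
\end{theorem}

\begin{corollary}\label{cor:cap}
In the scalar setting, let $4\eps\le c_y\le c$ and $\eps\le c/400$. Then for all $1\le n\le\infty$,
\[
C^{-1}\Capa_n(\eps)\le\log N_n(\eps,1/4)\le C\,\Capa_n(\eps).
\]
If $n\to\infty$ and $c^2/(n\eps^2)\to\infty$, the two constants can be replaced by $1-o(1)$ and $2+o(1)$.
\end{corollary}

The short calculation is in Appendix B.

\textbf{Discussion on the bound: dependence on $n$ and $N$.}
At a fixed order the rate is polynomial. Up to logarithms, it lies between $N^{-1/n}$ and $N^{-1/(2n+16)}$. The first of these is the familiar obstruction for Lipschitz functions of $n$ variables. So, to leading order, unknown contracting dynamics at most double the exponent that the output map already requires. The dependence on the order saturates near $n=c^2/\eps^2$. Beyond that point the sample complexity is $\exp(\Theta(c^2/\eps^2))$ for every $n$.

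The slow rates are not an artifact of the nonlinear output map. Appendix D proves the same lower bound, with $c/3$ in place of $c$, for time-varying systems with a linear output and one more state.

\textbf{Dependence on $T$ and necessity of stability.}
In the scalar setting, $\gamma$ and $T$ enter both theorems only through $\tau=\int_0^Te^{-\gamma t}dt$. Hence $\cE_n$ has a horizon-independent PAC bound if and only if $\gamma>0$, even though the outputs are bounded by $c_y$ in all cases. This confirms the conjecture of \cite{Racz} for the classes $\cE_n$; we make no such claim for arbitrary subfamilies. With the other parameters fixed and $T\to\infty$, the sample complexity of $\cE_\infty$ is bounded for $\gamma>0$, is $\exp(\Theta(T^2))$ for $\gamma=0$, and is $\exp(\Theta(e^{2|\gamma|T}))$ for $\gamma<0$.

\textbf{Application to a single long trajectory.}
The proof of part (a) also gives an explicit predictor that needs no independence. Fix one input $v$ and times $0\le t_1<\dots<t_N\le T$. Let $v_i$ be the restriction of $v$ to $[0,t_i]$, shifted to end at $T$ and preceded by zeros, and assume $v_i\in\cV$. At time $t_i$ we predict $\hat y_i$ and then observe an arbitrary label $y_i$.

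\begin{corollary}\label{cor:online}
Let $\ell$ be convex in its first argument, and let $N\ge2$. Projected online gradient descent with the kernel
\[
k(v,v')=\exp\Big(\frac{\log N}{2L_v^2}\int_0^T\rho\,\langle v,v'\rangle\,dt\Big)
\]
achieves, for every time-invariant $\Sigma\in\cE_\infty$ with $f(x_0)=0$,
\begin{multline*}
\frac1N\sum_{i=1}^N\big[\ell(\hat y_i,y_i)-\ell(h(x^v(t_i)),y_i)\big]\\
\le K_\ell\big(c\sqrt{2/\log N}+c_yN^{-1/4}\big).
\end{multline*}
\end{corollary}

The proof is in Appendix B.

\textbf{Other norms.}
Contraction is often certified in the $\ell_1$ or $\ell_\infty$ norm \cite{Davydov,Kuang}. For $1\le q\le\infty$, let $\cE^{(q)}$ be the following class of systems of arbitrary order in the scalar setting. The fields $f$ and $g$ are globally Lipschitz in $x$, with arbitrary constants, and $f(\cdot,0)$ is bounded. Moreover $\|g\|_q\le G$, the map $h$ is $K_h$-Lipschitz for $\|\cdot\|_q$, and $|h|\le c_y$. Finally, \eqref{eq:contr} is replaced, for all $x,x'\in\R^n$, by
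\[
\frac{d^+}{d\theta}\Big|_{\theta=0}\|x-x'+\theta(F(x)-F(x'))\|_q\le-\gamma\|x-x'\|_q .
\]

\begin{theorem}\label{thm:lq}
Let $c_y=c$ and $N\ge3$, and put
\[
\psi_q(N)=\begin{cases}
(\log N)^{-(1-1/q)},&1\le q\le2,\\
\min\{1,\sqrt{q/\log N}\},&2<q\le\infty .
\end{cases}
\]
The worst-case expected generalization gap of $\cE^{(q)}$, and its minimax expected risk under noise-free labels, both lie between $C^{-1}c\,\psi_q(N)$ and $Cc\,\psi_q(N)$. In particular, $\cE^{(q)}$ is learnable if and only if $1<q<\infty$.
\end{theorem}

The proof, in Appendix C, uses Poisson noise. All these classes satisfy the same fading memory estimate \eqref{eq:iss}. So fading memory alone does not imply learnability in continuous time.

\section{Proof of Theorem \ref{thm:main}}\label{sec:upper}

Let $\cF_n=\{y_\Sigma:\Sigma\in\cE_n\}$. Its worst-case Rademacher complexity is
\[
R_N(\cF_n)=\sup_{v_1,\dots,v_N\in\cV}\E\sup_{\Sigma\in\cE_n}\frac1N\sum_{i=1}^N\epsilon_i\,y_\Sigma(v_i),
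\]
where the $\epsilon_i$ are independent uniform signs. The losses lie in $[0,2K_\ell c_y]$. Hence \cite[Theorem 3.3]{Mohri} and the contraction lemma \cite[Lemma 26.9]{SSBD} give the following.

\begin{theorem}\label{thm:rad}
With probability at least $1-\delta$, the generalization gap of $\cE_n$ is at most
\[
2K_\ell R_N(\cF_n)+K_\ell c_y\sqrt{2\log(1/\delta)/N}.
\]
\end{theorem}

We bound $R_N(\cF_n)$ first independently of $n$, and then for small $n$.

\textbf{Step 1: A Hilbert space representation.}

\begin{lemma}\label{lem:hilbert}
For every $\eta>0$ there are a Hilbert space $\mathcal H$ and vectors $w^\Sigma,\varphi^v\in\mathcal H$, for $\Sigma\in\cE_\infty$ and $v\in\cV$, such that
\[
|y_\Sigma(v)-\langle w^\Sigma,\varphi^v\rangle_{\mathcal H}|\le\eta,
\]
$\|w^\Sigma\|_{\mathcal H}\le c_y$ and $\|\varphi^v\|_{\mathcal H}\le\exp(c^2/(2\eta^2))$.
\end{lemma}

\begin{pf}
Take $J=[0,T]$ and $\zeta=x_0$ in \eqref{eq:sde}. Put $\mathcal H=L^2(P_0)$, $w^\Sigma=h(z(T))$ and $\varphi^v=\Lambda_{v,J}$. The norm bounds follow from $|h|\le c_y$ and \eqref{eq:cm}. The scalar product equals $\E_vh(z(T))$. By Lemma \ref{lem:noise}, it differs from $h(x^v(T))$ by at most $\eta$.
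\end{pf}

\begin{remark}
Expanding $w^\Sigma$ in iterated It\^o integrals writes $\langle w^\Sigma,\varphi^v\rangle_{\mathcal H}$ as a Volterra series in $v/\sigma$. The squared $L^2$ norms of its kernels sum to $\|w^\Sigma\|_{\mathcal H}^2$. Thus $\|w^\Sigma\|_{\mathcal H}$ plays the role of the weighted $H_2$ norm of \cite{Racz}.
\end{remark}

The standard bound for linear classes \cite[Lemma 26.10]{SSBD} now gives, for every $\eta>0$,
\begin{equation}\label{eq:radfree}
R_N(\cF_\infty)\le\eta+c_y\,e^{c^2/(2\eta^2)}/\sqrt N .
\end{equation}
Choosing $\eta=c\sqrt{2/\log N}$ and applying Theorem \ref{thm:rad} proves part (a).

\textbf{Step 2: Simulation by finite automata.}
Inputs $v_1,\dots,v_d$ are \emph{$\alpha$-shattered} by $\cF_n$ if there are levels $r_1,\dots,r_d$ with the following property. For every $b\in\{\pm1\}^d$, some $\Sigma_b\in\cE_n$ satisfies $b_j(y_{\Sigma_b}(v_j)-r_j)\ge\alpha$ for all $j$. The largest such $d$ is denoted by $\fat_\alpha(\cF_n)$.

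\begin{lemma}\label{lem:fat}
Let $\eta>0$ be such that $s=c^2/(n\eta^2)\ge1$. Then
\[
\fat_{8\eta}(\cF_n)\le(Cs)^{n+7}\log(2+c_y/\eta).
\]
\end{lemma}

\begin{pf}
We encode each input as a word that does not depend on the system. We then encode each system as a small automaton that reads such words, and we count automata. By adding idle states with $\dot x_i=-\gamma x_i$, we may assume that all systems have order $n$. The noise level in \eqref{eq:sde} is $\eta$ throughout.

\emph{(i) Cutting the input into blocks.}
For $v\in\cV$, let $\bar v\in\cV$ be $v$ switched off wherever $|v|>GL_v^2/\eta$. By \eqref{eq:iss} and the energy bound,
\begin{equation}\label{eq:trunc}
|y_\Sigma(v)-y_\Sigma(\bar v)|\le\eta .
\end{equation}
Divide $[0,T]$ into $K=\lceil ns^2\rceil$ cells, each with $\int\rho=\tau/K$. The information of $\bar v$ on one cell is at most
\[
\frac{G^2\tau}{\eta^2}\cdot\frac{G^2L_v^4}{\eta^2}\cdot\frac\tau K=\frac{(ns)^2}K\le n .
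\]
Merge consecutive cells into blocks, closing a block as soon as its information reaches $n$. The total information is at most $ns$. So we obtain blocks $J_k=[t_{k-1},t_k]$, $1\le k\le L$, with
\[
L\le s+1\le2s,\qquad I_{\bar v}(J_k)\le2n .
\]
The blocks depend only on $v$.

\emph{(ii) The states.}
Let $\beta=\eta/\sqrt{ns}$. For a cell endpoint $t>0$, let $\mathcal Q_t$ be the set of points of $\beta\mathbb Z^n$ within distance $5\eta$ of $\rho(t)\mathcal R_t$. Let $\mathcal Q_0=\{\rho(0)x_0\}$.

Apply Lemma \ref{lem:entropy} with $r=4c/\sqrt n=4\eta\sqrt s$. It shows that $\mathcal Q_t$ lies in at most $2e^n$ balls of radius $9\eta\sqrt s=9s\sqrt n\,\beta$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. Comparing volumes, each of these balls contains at most $(\sqrt{2\pi e}\,(9s+\frac12))^n$ lattice points. Hence
\[
|\mathcal Q_t|\le Q:=(214s)^n .
\]

\emph{(iii) The transitions.}
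Consider an interval $J=[t,t']$, a point $\xi\in\R^n$, a noise path $\omega$ on $J$ and a vector $U\in[0,1]^n$. Solve \eqref{eq:sde} along $\omega$, starting from the Euclidean projection of $\xi/\rho(t)$ onto $X$. Define
\[
\Phi_J(\xi,\omega,U)=\beta\big\lfloor\rho(t')z(t')/\beta+U\big\rfloor ,
\]
with the floor taken coordinatewise. If $U$ is uniform, the rounding error has mean zero and mean square at most $n\beta^2/4$.

Put $\xi_0=\rho(0)x_0$ and $\xi_k=\Phi_{J_k}(\xi_{k-1},\omega_k,U_k)$. Suppose for now that all $\omega_k$ and $U_k$ are independent, that $\omega_k$ has law $P_{\bar v}$ on $J_k$, and that $U_k$ is uniform. Let $\Delta_k=|\xi_k-\rho(t_k)x^{\bar v}(t_k)|^2$. Projection onto $X$ does not increase the distance to a point of $X$. So Lemma \ref{lem:noise} gives
\[
\E[\Delta_k\mid\xi_0,\dots,\xi_{k-1}]\le\Delta_{k-1}+u_k,
\]
where $u_k=\frac{\eta^2}\tau\int_{J_k}\rho+\frac{n\beta^2}4$. Since $L\le2s$, we have $\sum_ku_k\le\frac32\eta^2$.

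Thus $\Delta_k+\sum_{i>k}u_i$ is a nonnegative supermartingale with initial value at most $\frac32\eta^2$. By the maximal inequality, the event
\begin{equation}\label{eq:good}
\max_k\Delta_k\le25\eta^2
\end{equation}
has probability at least $0.94$. On this event $\xi_k\in\mathcal Q_{t_k}$ for all $k$. Also, the value of $h$ at the projection of $\xi_L$ onto $X$ is within $5\eta$ of $y_\Sigma(\bar v)$.

\emph{(iv) A finite alphabet.}
Put $\Lambda_*=100se^{2n}$ and $A=\lceil200s\Lambda_*\rceil$. There are at most $K^2$ intervals $J$ that are unions of cells. For each such $J$ and each $1\le a\le A$, draw independently
\[
\omega_{J,a}\sim P_0,\qquad U_{J,a}\in[0,1]^n,\qquad U'_{J,a}\in[0,1],
\]
the last two uniformly. We call this collection the \emph{codebook}. It is shared by all inputs and all systems.

On each of its blocks $J$, the input $v$ selects the first index $a$ with $U'_{J,a}\le\Lambda_{\bar v,J}(\omega_{J,a})/\Lambda_*$. If there is none, it selects $a=1$. Write $\Lambda=\Lambda_{\bar v,J}$ and
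\[
p=\E_0\min(\Lambda,\Lambda_*)\ge1-\frac{\E_0\Lambda^2}{\Lambda_*}\ge1-\frac1{100s}.
\]
The probability that no index passes the test is $(1-p/\Lambda_*)^A\le e^{-100s}\le1/(100s)$. Given that one does, the selected path has density $\min(\Lambda,\Lambda_*)/p$ with respect to $P_0$. This law is within total variation distance $1-p$ of $P_{\bar v}$. The selected $U_{J,a}$ is uniform and independent of the path.

Different blocks use independent parts of the codebook. The joint law of the selected pairs is therefore within total variation distance $2s/(50s)=0.04$ of the law used in (iii). So for each $\Sigma$ and $v$, if the recursion in (iii) uses the selected pairs, then \eqref{eq:good} holds with probability at least $0.9$ over the codebook.

\emph{(v) Counting.}
Fix the codebook. Each input is now a word of letters $(J,a)$, and this word does not depend on $\Sigma$.

Given $\Sigma$, number the points of each $\mathcal Q_t$ starting from $1$. A letter $(J,a)$ with $J=[t,t']$ sends the number of $\xi\in\mathcal Q_t$ to the number of $\Phi_J(\xi,\omega_{J,a},U_{J,a})$ in $\mathcal Q_{t'}$. Transitions that are not defined by this rule go to state $1$. At $\xi\in\mathcal Q_T$ the output is the value of $h$ at the projection of $\xi$, rounded toward zero to a multiple of $\eta$. Unused states have output $0$.

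This is a deterministic automaton with at most $Q$ states and at most $K^2A$ letters. The logarithm of the number of such automata is at most
\begin{align*}
B&=K^2A\,Q\log Q+Q\log(1+2c_y/\eta)\\
&\le(Cs)^{n+7}\log(2+c_y/\eta).
\end{align*}
Here we used $K^2\le4n^2s^4$, $A\le Cs^2e^{2n}$ and $\log Q\le Cns$. By \eqref{eq:trunc} and (iv), for each $\Sigma$ and $v$ the automaton returns $y_\Sigma(v)$ to within $7\eta$ with probability at least $0.9$.

Let $v_1,\dots,v_d$ be $8\eta$-shattered. Let $\hat b\in\{\pm1\}^d$ record on which side of $r_j$ the automaton of $\Sigma_b$ places $v_j$. Each event $\hat b_j\ne b_j$ has probability at most $0.1$. So for some codebook, the Hamming distance from $\hat b$ to $b$, averaged over $b$, is at most $d/10$. For this codebook, at least half of all $b$ are within distance $d/5$ of one of at most $e^B$ vectors $\hat b$.

By Hoeffding's inequality, a Hamming ball of radius $d/5$ has at most $2^de^{-0.18d}$ points. Therefore $e^{B-0.18d}\ge1/2$, which gives $d\le6(B+1)$.
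\end{pf}

\textbf{Step 3: Proof of part (b).}
We may assume $\eps<2c_y$, since the gap never exceeds $2K_\ell c_y$. By Theorem \ref{thm:rad}, it is enough to have $N\ge8\kappa^2\log(1/\delta)$ and $R_N(\cF_n)\le\eps/4$.

Suppose that $n\eps^2>c^2$. Then $c^2/\eps^2\le3\,\Capa_n(\eps)$. By \eqref{eq:radfree} with $\eta=\eps/8$, it suffices that $N\ge64\kappa^2\exp(64c^2/\eps^2)$.

Suppose that $n\eps^2\le c^2$. We use the theorem of Mendelson and Vershynin \cite[Theorem 1]{MV}: there is a universal $\alpha_0\in(0,1]$ such that a class $\cF$ bounded by $c_y$ has, in $L^2$ of any probability measure and for $0<r<c_y$, an $r$-cover of size at most $(2c_y/r)^{C\,\fat_{\alpha_0r}(\cF)}$. With Massart's lemma \cite[Lemma 26.8]{SSBD}, this gives
\[
R_N(\cF_n)\le r+Cc_y\sqrt{\fat_{\alpha_0r}(\cF_n)\log(2c_y/r)/N}.
\]
Take $r=\eps/8$ and apply Lemma \ref{lem:fat} with $\eta=\alpha_0r/8$. This proves (b) with $D=(Cc^2/(n\eps^2))^{n+7}$. As $c^2/(n\eps^2)\ge1$, we also have $\log D\le C\,\Capa_n(\eps)$. \hfill$\square$

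\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use the standard no-free-lunch argument in the following form.

\begin{lemma}\label{lem:nfl}
Suppose that a class realizes every labelling of $M$ inputs by $\pm a$, and that $N\le M/4$. Let the input be uniform on these $M$ points. For every learning algorithm, some labelling gives expected risk at least $3a/4$, and some labelling gives risk above $a/4$ with probability at least $2/7$.
\end{lemma}

\begin{pf}
Clip the predictions to $[-a,a]$. This does not increase the risk, and makes it at most $2a$. Draw the labels independently and uniformly. At least three quarters of the inputs are unseen, and the expected loss on each of them is $a$. So the expected risk is at least $3a/4$. It follows that the risk exceeds $a/4$ with probability at least $(\frac34-\frac14)/(2-\frac14)=\frac27$. Each bound holds on average over labellings, and hence for one of them.
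\end{pf}

\textbf{Step 1: A large reachable set.}
Consider
\begin{equation}\label{eq:osc}
\dot x=(\lambda\Omega-\gamma I)x+bv,\qquad x(0)=0 .
\end{equation}
The matrix $\Omega$ is block diagonal. It has $\lfloor n/2\rfloor$ skew-symmetric $2\times2$ blocks with rationally independent frequencies, and one zero $1\times1$ block if $n$ is odd. Every entry of $b$ equals $G/\sqrt n$. Then $|b|=G$, and \eqref{eq:contr} holds for every $\lambda$.

The set $\mathcal R_T$ is convex and compact. Its support function at a unit vector $\theta$ is
\[
\int_0^T\rho(t)\,|\langle\theta,e^{\lambda\Omega(T-t)}b\rangle|\,dt .
\]
By the Kronecker--Weyl theorem, this tends to $\tau\,\E|Y_\theta|$ as $\lambda\to\infty$. Here $Y_\theta=\langle\theta,Ob\rangle$, and $O$ rotates the $2\times2$ blocks by independent uniform angles. The convergence is uniform in $\theta$ by equicontinuity.

The variable $Y_\theta$ is a constant plus a sum of independent cosines. Hence $\E Y_\theta^2=G^2/n$ and $\E Y_\theta^4\le3(\E Y_\theta^2)^2$. By H\"older's inequality,
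\[
\E|Y_\theta|\ge\frac{(\E Y_\theta^2)^{3/2}}{(\E Y_\theta^4)^{1/2}}\ge\frac G{\sqrt{3n}} .
\]
So for large $\lambda$, the set $\mathcal R_T$ contains the ball of radius $c/(2\sqrt n)$ about the origin.

\textbf{Step 2: Labels.}
By comparing volumes, this ball contains $M\ge(c/(16\eps\sqrt n))^n$ points at mutual distance at least $8\eps$. Choose an input that reaches each of them. Every labelling of these points by $\pm4\eps$ is $1$-Lipschitz. It therefore extends to a $1$-Lipschitz map $h$ on $\R^n$ with $|h|\le4\eps\le c_y$. Lemma \ref{lem:nfl} with $a=4\eps$ completes the proof. \hfill$\square$

\section{Conclusion}

Euclidean contraction and bounds on the input and output gains are enough to learn a continuous-time nonlinear system, uniformly in its horizon, order and stiffness. The logarithm of the sample complexity is given by \eqref{eq:cap} up to constant factors.

Two questions remain open. The first is the exact leading constant in Corollary \ref{cor:cap}, which we only place between $1$ and $2$. The second is whether an order-independent bound survives when contraction is weakened to incremental exponential stability with a fixed overshoot.

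\section*{Appendix A: Proofs of Lemmas \ref{lem:noise} and \ref{lem:entropy}}

\begin{pf}[Proof of Lemma \ref{lem:noise}]
Under $P_v$, the process $\tilde W=W-\int v/\sigma$ is a Brownian motion, and \eqref{eq:sde} becomes
\[
dz=(f(r,z)+g(r,z)v)\,dr+\sigma_rg(r,z)\,d\tilde W+d\Gamma .
\]
Put $e=z-x^v$. It\^o's formula, \eqref{eq:contr} with $a=v(r)$, and $\langle e,d\Gamma\rangle\le0$ give
\[
d|e|^2\le(-2\gamma|e|^2+\sigma_r^2G^2)\,dr+2\sigma_r\langle e,g(r,z)\,d\tilde W\rangle .
\]
The stochastic integral is a martingale, because its integrand is bounded. Multiply by $\rho^2$, use $\dot\rho=\gamma\rho$ and $\rho^2\sigma^2G^2=\eta^2\rho/\tau$, integrate over $J$, and take expectations.
\end{pf}

\begin{pf}[Proof of Lemma \ref{lem:entropy}]
Let $p_i=\rho(t)x^{v_i}(t)$, $1\le i\le M$, be points at mutual distance greater than $r$. Solve \eqref{eq:sde} on $[0,t]$ from $x_0$, with $\eta=r/4$. The events $E_i=\{|\rho(t)z(t)-p_i|\le2\eta\}$ are disjoint. Lemma \ref{lem:noise} and Markov's inequality give $P_{v_i}(E_i)\ge3/4$. By the Cauchy--Schwarz inequality and \eqref{eq:cm},
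\[
9/16\le P_0(E_i)\,e^{c^2/\eta^2}.
\]
Summing over $i$ gives $M\le2e^{16c^2/r^2}$. A maximal family of such points is the required cover.
\end{pf}

\section*{Appendix B: Proofs of the corollaries}

\begin{pf}[Proof of Corollary \ref{cor:cap}]
Put $Z=c^2/\eps^2$, so that $Z\ge2^{17}$. The upper bound follows from Theorem \ref{thm:main}(b), since $\log\kappa\le C\,\Capa_1(\eps)\le C\,\Capa_n(\eps)$.

For the lower bound, consider an algorithm that returns a system in $\cE_n$ consistent with the data. Its true risk is at most the generalization gap. Theorem \ref{thm:lower} therefore gives, for every finite $d\le n$,
\begin{equation}\label{eq:low}
\log N_n(\eps,1/4)\ge\frac d2\log\frac Z{256d}-\log4 .
\end{equation}
If $d\le2^{-17}Z$, then $Z/(256d)\ge\sqrt{1+Z/d}$ and $\Capa_d(\eps)\ge4d\log4$. So the right side of \eqref{eq:low} is at least $\Capa_d(\eps)/4\ge d$. If $n\le2^{-17}Z$, take $d=n$. Otherwise take $d=\lfloor2^{-17}Z\rfloor$, which is at least $2^{-18}Z\ge2^{-17}\Capa_n(\eps)$.

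Finally, let $n\to\infty$ and $Z/n\to\infty$. Then $\Capa_n(\eps)\sim\frac n2\log(Z/n)$ and $\log\kappa=o(\Capa_n(\eps))$. The last claim follows from \eqref{eq:low} with $d=n$ and from the second value of $D$ in Theorem \ref{thm:main}(b).
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor:online}]
Time invariance and $f(x_0)=0$ give $h(x^v(t_i))=y_\Sigma(v_i)$. Apply Lemma \ref{lem:hilbert} with $\eta=c\sqrt{2/\log N}$. By \eqref{eq:cm}, $\langle\varphi^v,\varphi^{v'}\rangle_{\mathcal H}=k(v,v')$.

The functions $w\mapsto\ell(\langle w,\varphi^{v_i}\rangle_{\mathcal H},y_i)$ are convex and $K_\ell N^{1/4}$-Lipschitz. Run projected online gradient descent \cite{Zinkevich} on the ball of radius $c_y$, starting at $0$, with step size $c_y/(K_\ell N^{3/4})$. Its regret over $N$ rounds is at most $c_yK_\ell N^{3/4}$. Compare with $w^\Sigma$, whose loss in each round is within $K_\ell\eta$ of the loss of $\Sigma$.
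\end{pf}

\section*{Appendix C: Proof of Theorem \ref{thm:lq}}

An algorithm that returns a consistent system has risk at most the generalization gap. So it suffices to bound the expected gap from above and the minimax risk from below. As before, $K_h=1$ and $c=G\tau$.

\textbf{Upper bound.}
The gap never exceeds $2c$, which settles the cases where $\psi_q(N)=1$. Let $1<q<\infty$, $r=\min(q,2)$ and $V(e)=\|e\|_q^r$. We use the classical smoothness inequality of $\ell_q$,
\begin{equation}\label{eq:smooth}
V(e+a)\le V(e)+\langle\nabla V(e),a\rangle+C_q\|a\|_q^r ,
\end{equation}
which holds with $C_q=2$ for $q\le2$ and $C_q=q-1$ for $q>2$.

Let $k=\frac12\log N$ and $\nu(t)=k\rho(t)/\tau$. Under $P_v$, draw the times $t_i$ of a Poisson process of intensity $\nu$ on $[0,T]$. Mark them by independent signs $\epsilon_i$ with mean $v(t_i)$. The density of $P_v$ with respect to $P_0$ is $\Lambda_v=\prod_i(1+\epsilon_iv(t_i))$, and
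\[
\E_0\Lambda_v^2=\exp\int_0^T\nu v^2\,dt\le e^k=\sqrt N .
\]

Let $z$ start at $x_0$, follow $\dot z=f(t,z)$ between the times $t_i$, and jump by $\epsilon_ig(t_i,z)/\nu(t_i)$ at time $t_i$. Again $z$ is a function of the noise alone. Under $P_v$, the jumps have mean drift $g(t,z)v$. Put $e=z-x^v$. By \eqref{eq:smooth} and the contraction condition, the generator applied to $V(e)$ is at most
\[
-r\gamma V(e)+C_qG^r\nu^{1-r}.
\]
Apply Dynkin's formula to $\rho^rV(e)$, stopped at the $j$th jump, and let $j\to\infty$ using Fatou's lemma. This gives
\[
\E_v\|e(T)\|_q^r\le C_qG^r\int_0^T\rho^r\nu^{1-r}dt=C_qc^rk^{1-r}.
\]

As in Lemma \ref{lem:hilbert}, take $w^\Sigma=h(z(T))$ and $\varphi^v=\Lambda_v$ in $L^2(P_0)$. The Rademacher complexity of the class is then at most
\[
C_q^{1/r}c\,k^{1/r-1}+cN^{-1/4}.
\]
When $\psi_q(N)<1$, this is at most $Cc\,\psi_q(N)$. By symmetrization, the expected gap is at most twice this quantity.

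\textbf{Lower bound.}
Let $d=\lceil8\log(4N)\rceil$, and divide $[0,T]$ into $d$ intervals, each with $\int\rho=\tau/d$. For unit vectors $b_1,\dots,b_d$ in $\ell_q$, let $x(0)=0$ and let $\dot x=-\gamma x+Gb_iv$ on the $i$th interval. An input equal to $\epsilon_i\in\{\pm1\}$ on the $i$th interval leads to
\[
x(T)=\frac cd\sum_{i=1}^d\epsilon_ib_i .
\]
By the Gilbert--Varshamov bound, there are at least $e^{d/8}\ge4N$ sign vectors at mutual Hamming distance at least $d/4$.

For $q\le2$, let the $b_i$ be the standard basis. The corresponding final states are at mutual distance at least $(2c/d)(d/4)^{1/q}$.

For $q>2$, let the $b_i$ be the coordinate functions in $L^q(\{\pm1\}^d)$ with the uniform measure. This space is isometric to $\ell_q^{2^d}$. A sum of $j$ independent signs has $L^q$ norm at least $C^{-1}\min\{j,\sqrt{qj}\}$ \cite{Hitczenko}. So the final states are at mutual distance at least $C^{-1}c\min\{1,\sqrt{q/d}\}$.

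Since $d\le C\log N$, in both cases the distance is at least $2a$, where $a=C^{-1}c\,\psi_q(N)\le c_y$. Every labelling by $\pm a$ extends to a $1$-Lipschitz output map bounded by $a$. Lemma \ref{lem:nfl} gives expected risk at least $3a/4$. \hfill$\square$

\section*{Appendix D: Linear outputs}

Let $0<\theta<T$, and let $h$ be $1$-Lipschitz. On $[0,T-\theta]$, run \eqref{eq:osc} together with an extra state $\dot\zeta=-\gamma\zeta$, $\zeta(0)=0$. On $[T-\theta,T]$, set $g=0$ and run
\[
\dot x=-\mu x,\qquad
\dot\zeta=-\mu\zeta+\theta^{-1}\alpha(t)\,h\big(x/\alpha(t)\big),
\]
where $\mu=\gamma+1/\theta$ and $\alpha(t)=e^{-\mu(t-T+\theta)}$.

The map $x\mapsto\alpha h(x/\alpha)$ is $1$-Lipschitz, so this system satisfies \eqref{eq:contr}. Solving it gives
\[
\zeta(T)=e^{-1-\gamma\theta}\,h(x(T-\theta)).
\]
Take $\zeta(T)$ as the output, and apply Section \ref{sec:lower} with horizon $T-\theta$ and with $h$ taking the values $\pm4\eps e^{1+\gamma\theta}$. As $\theta\to0$, the loss in the constant $c$ tends to a factor $e<3$. Hence Theorem \ref{thm:lower} holds, with $c/3$ in place of $c$, for time-varying systems of order $n+1$ with a linear output.

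\end{document}
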